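# A short proof, by invariant balls, of the Huang–Hong convergence theorem for averaged self-mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Hong proved that a Halpern-type algorithm with errors, built from two sequences of averaged self-mappings of a closed convex set in a Hilbert space, converges strongly to the common fixed point nearest to the anchor. They assume that a common fixed point exists, that the averaging constants converge in $(0,1)$, that later residuals control earlier ones, and that the coefficients satisfy certain limit and series conditions. In this paper, a short and self-contained proof of their full theorem is given. One application of the variance identity shows that each ball about the expected limit is mapped into itself by all late steps of the algorithm. The steps are contractions whose constants have product zero, and convergence follows at once. The proof needs no preliminary bound on the iterates, no case analysis of their behavior, and neither Xu's nor Maingé's lemma on real sequences.

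**MSC:** 47H09; 47H10; 47J25

**Keywords:** averaged mapping; Halpern iteration; common fixed point; invariant ball; split feasibility problem; maximal monotone operator

## 1 Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $I$ for the identity, $\mathbb N$ for the positive integers, $F(T)$ for the fixed point set of a mapping $T$, and $P_Dx$ for the point of a nonempty closed convex set $D$ nearest to $x$.

To approximate a fixed point of a nonexpansive mapping $T:C\to C$, Halpern [1] introduced the iteration

$$x_{n+1}=a_nu+(1-a_n)Tx_n,\quad n\in\mathbb N, \tag{1}$$

with an anchor $u\in C$ and coefficients $a_n\in(0,1)$. If $T$ is averaged and has a fixed point, then the two conditions $a_n\to0$ and $\sum a_n=\infty$ suffice for strong convergence to $P_{F(T)}u$. This is due to Chidume and Chidume [2] and Suzuki [3]. Wang and Cui [4] obtained a corresponding result, with errors, for varying resolvents of a maximal monotone operator.

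Huang and Hong [5] considered two sequences of averaged self-mappings of $C$,

$$S_n=(1-\mu_n)I+\mu_nG_n,\qquad T_n=(1-\lambda_n)I+\lambda_nK_n, \tag{2}$$

where $\mu_n,\lambda_n\in(0,1)$ and $G_n,K_n$ are nonexpansive, together with the algorithms

$$x_{n+1}=a_nu+b_nS_nx_n+c_nT_nx_n+d_ne_n, \tag{3}$$

$$y_{n+1}=a_nu_n+b_nS_ny_n+c_nT_ny_n+d_nv_n. \tag{4}$$

Here $x_1=y_1\in C$, the sequences $\{e_n\}$ and $\{v_n\}$ are bounded in $C$, and $\{u_n\}\subseteq C$ converges in norm to $u$. Their main result [5, Theorem 3.2] states that *both sequences converge strongly to $P_\Omega u$ if $\Omega=\bigcap_n(F(S_n)\cap F(T_n))$ is nonempty and the following conditions hold:*

(i) *$\{\mu_n\}$ and $\{\lambda_n\}$ have limits in $(0,1)$;*

(ii) *for some $\kappa_1,\kappa_2:\mathbb N\to[0,\infty)$, all $n\ge m$ and all $x\in C$,*

$$\|G_mx-x\|+\|K_mx-x\|\le\kappa_1(m)\|G_nx-x\|+\kappa_2(m)\|K_nx-x\|;$$

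(iii) *$a_n\in(0,1)$, $b_n,c_n,d_n\in[0,1]$ and $a_n+b_n+c_n+d_n=1$;*

(iv) *$a_n\to0$, $d_n/a_n\to0$, $\sum a_n=\infty$ and $\sum d_n<\infty$;*

(v) *$\liminf c_n>0$, and either $\liminf b_n>0$ or $S_n=I$ for all $n$.*

The standard proof of such a theorem follows the numbers $s_n=\|x_n-p\|^2$, where $p=P_\Omega u$. One shows that the iterates are bounded and derives a recursion of the form

$$s_{n+1}\le(1-a_n)s_n+2a_n\langle u-p,x_{n+1}-p\rangle+\text{error}. \tag{5}$$

The inner product is then estimated along suitable subsequences. Since $\{s_n\}$ need not be monotone, one case is settled by Xu's lemma [6] and the other by Maingé's lemma [7]. This is the route taken in [5], where a further argument passes from (3) to (4). The same two lemmas underlie the theorems of Aoyama and Toyoda [8] in Banach spaces and of Sipoş [9] in CAT(0) spaces.

Shorter presentations of this route are known. The lemmas of Saejung and Yotkaew [10] and of He and Yang [11] move the case analysis into a statement about real sequences. So does Lemma 3.1 of Barros *et al.* [12], who apply it in finite dimensions. Another familiar variant, whose origin we do not know, keeps a negative residual term in (5) and divides it by $a_n$. This avoids the two cases, but retains the bound on the iterates, the recursion and Xu's lemma.

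Our proof does not use (5). We study the mappings

$$\Phi_nx=a_nu_n+b_nS_nx+c_nT_nx+d_nv_n,\quad x\in C, \tag{6}$$

and show that *under the above conditions, for each $\varepsilon>0$, the ball $\{x\in C:\|x-p\|\le\varepsilon\}$ is invariant under $\Phi_n$ for all large $n$.* An orbit started at $p$ at a late time therefore stays within $\varepsilon$ of $p$. Every other orbit approaches this one, because $\Phi_n$ is a $(1-a_n)$-contraction.

The ingredients have antecedents. The observation that a step away from $p$ forces a small residual is the basis of Maingé's method [7], and steps that cross a fixed level are used in the proof of [12, Lemma 3.1]. The comparison of two orbits is also standard, and it is how [5] treats (4). Our contribution is to apply the first idea to all points of a fixed ball, after which the second finishes the proof. We have not met this argument in the literature. It uses nonexpansiveness between arbitrary pairs of points, so it does not replace the earlier methods for mappings that are only quasi-nonexpansive.

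Section 2 proves the classical facts that we use. Section 3 proves the theorem of Huang and Hong, under slightly weaker hypotheses. Section 4 recovers their applications to the split feasibility problem and to maximal monotone operators.

## 2 Preliminaries

A mapping $K:C\to\mathcal H$ is *nonexpansive* if $\|Kx-Ky\|\le\|x-y\|$ for all $x,y\in C$. For such a $K$ and $\lambda\in(0,1)$, the mapping $(1-\lambda)I+\lambda K$ is called *$\lambda$-averaged*. It is nonexpansive and has the same fixed points as $K$.

Apart from the existence of nearest points, we take two facts from Hilbert space theory: bounded closed convex sets are weakly sequentially compact, and the norm is weakly lower semicontinuous. The next two lemmas are classical; for Lemma 2.2(b), the demiclosedness principle, see Opial [13].

**Lemma 2.1** (Variance identity) *Let $w=\sum_it_iq_i$ be a finite convex combination of points of $\mathcal H$. Then, for every $x\in\mathcal H$,*

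$$\sum_it_i\|q_i-w\|^2=\sum_it_i\|q_i-x\|^2-\|w-x\|^2.$$

*Proof* Expand $\|(q_i-w)+(w-x)\|^2$ and sum with the weights $t_i$. The cross terms cancel because $\sum_it_i(q_i-w)=0$. $\square$

**Lemma 2.2** *Let $K:C\to\mathcal H$ be nonexpansive.*

(a) *$F(K)$ is closed and convex.*

(b) *If a bounded sequence $\{z_n\}\subseteq C$ converges weakly to $z\in C$ and $\|Kz_n-z_n\|\to0$, then $Kz=z$.*

*Proof* (a) Closedness follows from continuity. If $w$ is a convex combination of fixed points $q_i$, then $\|q_i-Kw\|\le\|q_i-w\|$, so Lemma 2.1 with $x=Kw$ gives $\|w-Kw\|^2\le0$.

(b) Put $r_n=\|Kz_n-z_n\|$. Since $\|z_n-Kz\|\le r_n+\|z_n-z\|$, we have

$$\|z-Kz\|^2+2\langle z_n-z,z-Kz\rangle=\|z_n-Kz\|^2-\|z_n-z\|^2\le r_n^2+2r_n\|z_n-z\|.$$

Letting $n\to\infty$ gives $Kz=z$. $\square$

## 3 Strong convergence theorems

Throughout this section, $S_n$ and $T_n$ are self-mappings of $C$ of the form (2), with $\mu_n,\lambda_n\in(0,1)$ and nonexpansive $G_n,K_n:C\to\mathcal H$, and

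$$\Omega=\bigcap_{n=1}^\infty\bigl(F(S_n)\cap F(T_n)\bigr)=\bigcap_{n=1}^\infty\bigl(F(G_n)\cap F(K_n)\bigr)\neq\varnothing.$$

The numbers $a_n>0$ and $b_n,c_n,d_n\ge0$ have sum $1$, the sequence $\{u_n\}\subseteq C$ converges in norm to $u$, and $\{v_n\}\subseteq C$ is bounded. We impose the following conditions:

(3.1) $\liminf\mu_n>0$ and $0<\liminf\lambda_n\le\limsup\lambda_n<1$;

(3.2) there are $\kappa_1,\kappa_2:\mathbb N\to[0,\infty)$ such that, for all $n\ge m$ and $x\in C$,

$$\|G_mx-x\|+\|K_mx-x\|\le\kappa_1(m)\|G_nx-x\|+\kappa_2(m)\|K_nx-x\|;$$

(3.3) $a_n\to0$, $d_n/a_n\to0$ and $\sum a_n=\infty$;

(3.4) $\liminf c_n>0$, and either $\liminf b_n>0$ or $S_n=I$ for all $n$.

By Lemma 2.2(a), the point $p=P_\Omega u$ is well defined. Let $\Phi_n:C\to C$ be given by (6).

**Lemma 3.1** *Assume (3.1)–(3.4). Let $\varepsilon>0$ and $D=\{x\in C:\|x-p\|\le\varepsilon\}$. Then $\Phi_n(D)\subseteq D$ for all sufficiently large $n$.*

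*Proof* Otherwise, for infinitely many $n$ there is $z_n\in D$ such that $w_n=\Phi_nz_n$ satisfies $\|w_n-p\|>\varepsilon$. Pass to a subsequence of these indices along which $z_n$ converges weakly to some $z\in D$. All limits below are taken along it.

With $t_n=b_n(1-\mu_n)+c_n(1-\lambda_n)$, we have the convex combination

$$w_n=a_nu_n+d_nv_n+t_nz_n+b_n\mu_nG_nz_n+c_n\lambda_nK_nz_n.$$

The points $z_n$, $G_nz_n$ and $K_nz_n$ lie within $\varepsilon$ of $p$, because $G_n$ and $K_n$ are nonexpansive and fix $p$. Their total weight is at most $1-a_n$. Apply Lemma 2.1 with $x=p$, and discard the term $d_n\|v_n-w_n\|^2$ on the left. This gives

$$
\begin{aligned}
&a_n\|u_n-w_n\|^2+t_n\|z_n-w_n\|^2+b_n\mu_n\|G_nz_n-w_n\|^2+c_n\lambda_n\|K_nz_n-w_n\|^2\\
&\qquad\le a_n\|u_n-p\|^2+d_n\|v_n-p\|^2+(1-a_n)\varepsilon^2-\varepsilon^2\\
&\qquad=a_n\bigl(\|u_n-p\|^2-\varepsilon^2\bigr)+d_n\|v_n-p\|^2.
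\end{aligned}\tag{7}
$$

The right side tends to $0$, while $t_n$ and $c_n\lambda_n$ have positive lower limits. Hence $z_n-w_n\to0$ and $K_nz_n-w_n\to0$. Also $G_nz_n-w_n\to0$, since either $\liminf b_n\mu_n>0$ or $G_n=I$ for all $n$. Thus $G_nz_n-z_n\to0$ and $K_nz_n-z_n\to0$. By (3.2), $G_mz_n-z_n\to0$ and $K_mz_n-z_n\to0$ for each fixed $m$, so $z\in\Omega$ by Lemma 2.2(b).

Now keep only the first term on the left of (7) and divide by $a_n$. Since $u_n-w_n$ converges weakly to $u-z$ and $d_n/a_n\to0$, we obtain

$$\|u-z\|^2\le\liminf\|u_n-w_n\|^2\le\|u-p\|^2-\varepsilon^2.$$

This is impossible, because $p$ is the point of $\Omega$ nearest to $u$. $\square$

**Theorem 3.2** *In the setting of this section, assume (3.1)–(3.4). Then, for every $y_1\in C$, the sequence defined by*

$$y_{n+1}=a_nu_n+b_nS_ny_n+c_nT_ny_n+d_nv_n,\quad n\in\mathbb N,$$

*converges strongly to $P_\Omega u$.*

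*Proof* Given $\varepsilon>0$, choose $N$ such that the inclusion of Lemma 3.1 holds for all $n\ge N$. Then $\Phi_n\cdots\Phi_Np$ lies within $\varepsilon$ of $p$ for all $n\ge N$. Each $\Phi_k$ is Lipschitz with constant $b_k+c_k\le1-a_k$, and $y_{n+1}=\Phi_n\cdots\Phi_Ny_N$. Therefore

$$\|y_{n+1}-p\|\le\varepsilon+\|y_N-p\|\prod_{k=N}^n(1-a_k),\quad n\ge N. \tag{8}$$

The product tends to $0$ because $\sum a_k=\infty$. Hence $\limsup\|y_n-p\|\le\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

This contains every assertion of the theorem of Huang and Hong, including the clause on $S_n=I$.

**Corollary 3.3** [5, Theorem 3.2] *In the setting of (2)–(4), suppose that $\Omega\ne\varnothing$ and that conditions (i)–(v) of Section 1 hold. Then both $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_\Omega u$.*

*Proof* Conditions (i)–(v) imply (3.1)–(3.4), and (3) is the case $u_n=u$, $v_n=e_n$ of (4). $\square$

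We did not use the summability of $\{d_n\}$ or the convergence of $\{\mu_n\}$ and $\{\lambda_n\}$. We claim no novelty for these relaxations; compare [8, Corollary 4.8]. The argument also handles the additive errors of [4] and [5, Corollary 3.7].

**Corollary 3.4** *Assume the hypotheses of Theorem 3.2 with $C=\mathcal H$. Let $\{f_n\}\subseteq\mathcal H$ satisfy either $\|f_n\|/a_n\to0$ or $\sum\|f_n\|<\infty$. Then every sequence with $y_{n+1}=\Phi_ny_n+f_n$ converges strongly to $P_\Omega u$.*

*Proof* Under the first condition, apply Theorem 3.2 with $u_n+f_n/a_n$ in place of $u_n$. Under the second, the comparison of orbits that gave (8) yields the same bound with $\sum_{k=N}^n\|f_k\|$ added on the right. Thus $\limsup\|y_n-p\|\le\varepsilon+\sum_{k\ge N}\|f_k\|$ for all large $N$. Let $N\to\infty$ and then $\varepsilon\to0$. $\square$

## 4 Applications

We now derive two of the applications in [5], following the reductions given there. In this section, $a_n>0$ and $b_n,c_n,d_n\ge0$ have sum $1$ and satisfy (3.3).

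Let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem asks for a point of $C\cap A^{-1}(Q)$. We quote its formulation as a fixed point problem from Xu [14].

**Lemma 4.1** [14] *If $C\cap A^{-1}(Q)\ne\varnothing$, $\gamma>0$ and $\gamma\|A\|^2<2$, then $U_A=P_C(I-\gamma A^*(I-P_Q)A)$ is an averaged self-mapping of $\mathcal H_1$ with $F(U_A)=C\cap A^{-1}(Q)$.*

**Theorem 4.2** (*cf.* [5, Theorem 4.4]) *Let $A,B:\mathcal H_1\to\mathcal H_2$ be bounded linear mappings with $\Omega=\{x\in C:Ax\in Q,\ Bx\in Q\}\neq\varnothing$. Let $\gamma>0$ satisfy $\gamma\max\{\|A\|^2,\|B\|^2\}<2$, and suppose that $\liminf b_n>0$ and $\liminf c_n>0$. Then, for any $u,x_1\in\mathcal H_1$ and any bounded $\{e_n\}\subseteq\mathcal H_1$, the sequence*

$$x_{n+1}=a_nu+b_nU_Bx_n+c_nU_Ax_n+d_ne_n$$

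*converges strongly to $P_\Omega u$. For $u=0$, the limit is the solution of least norm.*

*Proof* Constant sequences of averaged mappings satisfy (3.1), and they satisfy (3.2) with $\kappa_1=\kappa_2=1$. By Lemma 4.1, Theorem 3.2 applies on the whole space $\mathcal H_1$ with $S_n=U_B$ and $T_n=U_A$. $\square$

Next, let $A$ be a maximal monotone operator on $\mathcal H$, with resolvents $J^A_\alpha=(I+\alpha A)^{-1}$ for $\alpha>0$. We use the following standard facts [15, Chapter 23]. Each $J^A_\alpha$ is a $\frac12$-averaged self-mapping of $\mathcal H$ with fixed point set $A^{-1}0$, and

$$J^A_\beta x=J^A_\alpha\Bigl(\frac\alpha\beta x+\Bigl(1-\frac\alpha\beta\Bigr)J^A_\beta x\Bigr),\quad\alpha,\beta>0,\ x\in\mathcal H. \tag{9}$$

**Theorem 4.3** (*cf.* [5, Theorem 4.5]) *Let $A$ and $B$ be maximal monotone operators on $\mathcal H$ with $\Omega=A^{-1}0\cap B^{-1}0\ne\varnothing$, and let $\alpha_n,\beta_n\ge\tau>0$ for all $n$. Suppose that $\liminf c_n>0$, and that either $\liminf b_n>0$ or $B=0$. If $u_n\to u$ in norm and $\{v_n\}$ is bounded, then every sequence with*

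$$y_{n+1}=a_nu_n+b_nJ^B_{\beta_n}y_n+c_nJ^A_{\alpha_n}y_n+d_nv_n$$

*converges strongly to $P_\Omega u$.*

*Proof* Take $S_n=J^B_{\beta_n}$, $T_n=J^A_{\alpha_n}$ and $\mu_n=\lambda_n=\frac12$. Then $G_n-I=2(S_n-I)$ and $K_n-I=2(T_n-I)$, and only (3.2) needs checking. By (9) and nonexpansiveness, $\|J^A_\alpha x-J^A_\beta x\|\le|1-\alpha/\beta|\,\|J^A_\beta x-x\|$. Hence

$$\|J^A_\alpha x-x\|\le\Bigl(2+\frac\alpha\beta\Bigr)\|J^A_\beta x-x\|,$$

and likewise for $B$. So (3.2) holds with $\kappa_1(m)=2+\beta_m/\tau$ and $\kappa_2(m)=2+\alpha_m/\tau$, and Theorem 3.2 applies. $\square$

Taking $B=0$, $d_n=0$ and $u_n=u$, and using Corollary 3.4 in the last step, gives the theorem of Wang and Cui [4].
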